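# EXACT FRAMES IN TANGENT-ALIGNED QUADRATIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tangent-aligned quadratic regression estimates a tangent space by minimizing, over frames, the residual of a quadratic graph with no linear term. A recent twelve-point example shows that the Hessian of this profiled loss can be singular although the regression designs are not. We study what the zeros of the loss can be under nonsingular designs. Every real projective variety occurs as the set of frames that fit some sample exactly, even when curvature times radius is arbitrarily small. The construction also shows that this criterion and the quadratic criterion of Aamari and Levrard are NP-hard to minimize. We then bound the degeneracy. One ratio of curvature to linear separation limits the number of flat directions, sharply up to an absolute constant. A sample from a $d$-dimensional hypersurface has at most $2^{d+1}-1$ nondegenerate exact frames, and this number is attained for every $d$. With a single flat direction, an isolated zero has order less than $2^{d+2}$, and order $2^{d+1}$ occurs for every $d\ge5$.

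## 1 INTRODUCTION

Joint fitting of a plane and a polynomial gives nearly minimax tangent estimates at small noise levels (Aamari & Levrard, 2019). Anonymous (2027), cited below as TAQR, eliminates the coefficients of the quadratic fit and studies the resulting function of the frame. Its recovery theory rests on two matrices, the coefficient Gram matrix and the residualized linear design. It also exhibits twelve points on a saddle for which both matrices are nonsingular and the Hessian is singular.

TAQR draws no conclusion about identifiability from this example. In fact the twelve points determine their frame, and the loss recovers at fourth order (Section 4). One might hope that nonsingular designs always force such a recovery. Our question is: *when both designs are nonsingular, which sets of frames can fit a sample exactly, and how slowly can the loss grow away from them?*

We make three contributions.

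1. **Universality.** Any system of quadratic equations can be written into a sample so that the profiled loss is comparable to its squared violation. The designs can be as well conditioned as a Gaussian design at a reference frame, or the neighborhood can be arbitrarily flat. NP-hardness follows.
2. **A bound on lost directions.** The positivity condition of TAQR is the first case of a bound on the whole Hessian spectrum, valid in every codimension. The resulting bound on the nullity is sharp up to an absolute constant.
3. **Number and order of isolated zeros.** For hypersurfaces we find the exact maximum number of nondegenerate exact frames. For one flat direction we find the maximum order of vanishing within a factor of two.

## 2 Problem Setup and Notations

Except in Section 3.3, the codimension is one. Let $u_1,\dots,u_N\in\mathbb R^{d+1}$ be displacements from the anchor, let $h=\max_i|u_i|$, and write $\|\cdot\|_N$ for the root mean square over the sample. A frame is a unit normal $\nu$, taken up to sign. If $s_i\in\mathbb R^d$ denotes the projection of $u_i$ onto $\nu^\perp$, the profile is

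$$J(\nu)=\min_{c,\,Q}\ \frac1N\sum_i\Big(\nu^\top u_i-c-\tfrac12s_i^\top Qs_i\Big)^2. \tag{1}$$

We write $J^0$ for the same minimum with $c=0$. A frame is *exact* if $J(\nu)=0$.

By a *quadric* we mean a polynomial $F(u)=b_F^\top u-c_F-\frac12u^\top A_Fu$ with $A_F$ symmetric. Set $\|F\|^2=|b_F|^2+\|A_F\|_{\rm F}^2$, and let $\operatorname{sd}(F)$ be the standard deviation of $F$ over the sample. The space of quadrics vanishing on the sample is $\mathcal I$.

The quadrics that depend only on $s$ are those with $\partial_\nu F=0$. We measure both designs by

$$\omega(\nu)=\inf\{\operatorname{sd}(F):\ \partial_\nu F=0,\ \|F\|=1\},$$

and call $\nu$ *regular* if $\omega(\nu)>0$. For comparison, a standard Gaussian design has $\omega=1/\sqrt2$ and typical radius $\sqrt d$.

TAQR uses the Gram matrix $\widehat\Sigma$ of the features $(1,ss^\top/2h^2)$, and the Gram matrix $S_{\rm lin}$ of $s/h$ after these features are projected out. A frame is regular exactly when both are positive definite, and

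$$S_{\rm lin}\succeq\omega^2h^{-2}I,\qquad \lambda_{\min}(\widehat\Sigma)\ge\tfrac14\min\{1,\omega^2h^{-4}\}. \tag{2}$$

The first bound is immediate. For the second, let $a^2+\|H\|_{\rm F}^2=1$. If $\|H\|_{\rm F}\ge1/2$, then $a+s^\top Hs/2h^2$ has standard deviation at least $\omega/2h^2$. Otherwise its absolute value exceeds $1/2$ at every sample point.

The letter $C$ denotes positive absolute constants, which may change from line to line.

## 3 Exact frames of the profiled regression

### 3.1 Universality

Let $f=(f_1,\dots,f_r)$ be quadratic forms on $\mathbb R^{k+1}$, with symmetric matrices $B_a$, where $k\ge1$ and $r\ge0$. Fix $\varepsilon\in(0,1]$ and set

$$d=4k+r+2,\qquad \kappa=\varepsilon/\sqrt d.$$

Rescale $f$ so that $\sum_a\|B_a\|_{\rm F}\le\varepsilon/2d$, which leaves its zeros unchanged. Split a frame as $\nu=(\nu_x,\nu_\perp)$, with $\nu_x=(\nu_0,\dots,\nu_k)$, and put

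$$E(\nu)=|\nu_\perp|^2+|f(\nu_x)|^2 .$$

The first coordinate vector $e_0$ serves as a reference frame.

**Theorem 3.1 (Universality of the profile).** *There is an explicit sample with $N\le Cd^8$ and $h\le C\sqrt d$ that has the following properties.*

*(a) At every frame,*
$$C^{-1}\varepsilon^4E(\nu)\le J(\nu)\le J^0(\nu)\le Cd^2E(\nu).$$
*The exact frames are therefore the zeros of $f$ in $\mathbb{RP}^k$.*

*(b) The designs satisfy $\omega(e_0)\ge C^{-1}\varepsilon^2$, and $\omega(\nu)\ge C^{-1}\varepsilon^2\kappa|\nu_0|$ at every frame.*

*(c) Every exact frame has an exact fit with $c=0$, $\|Q\|_{\rm F}\le C$ and $\|Q\|_{\rm op}\le C(\kappa+|\nu-e_0|)$.*

*(d) If $\varepsilon\le1/(2\sqrt d)$, anchor-centered PCA returns the frame $e_0$, with eigengap at least $C^{-1}$.*

Appendix A.2 gives the proof. At $\varepsilon=1$, the radius and the reference design constant match those of a Gaussian design up to absolute factors. In general $\varepsilon$ controls flatness, since exact frames within $\kappa$ of $e_0$ have $\|Q\|_{\rm op}h\le C\varepsilon$.

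**Corollary 3.2 (Every variety occurs).** *For every real projective variety $V$ and every $\varepsilon>0$, there is a sample whose set of exact frames is isomorphic to $V$. All these frames are regular. Their fitted graphs pass through the anchor and satisfy $\|Q\|_{\rm op}h\le\varepsilon$.*

Each of these graphs explains the same observations with no noise and a clean anchor. The ambiguity therefore belongs to the data, and no other estimator can remove it.

### 3.2 Computing the estimator

The estimator of TAQR minimizes the loss in (1) over $(\nu,c,Q)$ subject to

$$\lambda_{\min}(\widehat\Sigma)\ge\tau,\qquad \|\Pi-\Pi_0\|_{\rm F}\le r_0,\qquad\|Q\|_{\rm F}\le K .$$

Here $\Pi=I-\nu\nu^\top$, and $\Pi_0$ is the PCA projector. With tensor bound $1/h$, the quadratic criterion of Aamari and Levrard instead imposes $c=0$ and $\|Q\|_{\rm op}\le2/h$. Their tensor may also have a tangential component, but that can only increase the loss.

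**Corollary 3.3 (Hardness).** *Fix $r_0>0$. There are a constant $K$ and inverse polynomials $\tau(d),\gamma(d)$ for which approximating either optimal value within $\gamma(d)$, given a rational sample, is NP-hard.*

Thus the PCA trust region and the two safeguards do not make the problem tractable when $d$ is part of the input.

### 3.3 How many directions can be lost

Here the codimension $m$ is arbitrary. Let $u_i=(t_i,g(t_i)-a_0)$, where $g_l(t)=\frac12t^\top Q_lt$, the vector $a_0$ is the anchor offset, and $h$ is any bound on the $|t_i|$. Suppose that $\widehat\Sigma\succ0$ and $S_{\rm lin}\succeq\mu I$ with $\mu>0$. TAQR (Proposition C.50) computes the Hessian at the true frame:

$$D^2J[H,H]=2\big\|(I-\mathsf P_\Phi)\big[Ht+Dg(t)H^\top(g(t)-a_0)\big]\big\|_N^2,\qquad H\in\mathbb R^{m\times d}. \tag{3}$$

The operator $\mathsf P_\Phi$ projects onto the constant and quadratic features. With $K_2^2=\sum_l\|Q_l\|_{\rm op}^2$, define

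$$\Lambda=K_2^2\big(K_2h^2/2+|a_0|\big)^2/\mu .$$

**Theorem 3.4 (Spectrum of the profiled Hessian).** *The $j$-th smallest eigenvalue of (3) is at least*
$$2h^2\mu\Big(1-\sqrt{\Lambda/j}\Big)_+^2 .$$
*In particular, the nullity is at most $\Lambda$. Conversely, for every $k\ge1$ and $\varepsilon\in(0,1]$ there is a sample with $a_0=0$, $K_2h\le C\varepsilon$ and $\Lambda\le Ck$ whose true frame lies in a $k$-dimensional manifold of exact frames.*

The case $j=1$ is the bound of TAQR, whose condition $\gamma_{\rm loc}>0$ reads $\Lambda<1$. The converse shows that this condition is optimal up to an absolute factor, however flat the neighborhood is.

### 3.4 Number and order of isolated frames

The *order* of an isolated exact frame $\nu_*$ is the infimum of the $\alpha$ for which $J(\nu)/|\nu-\nu_*|^\alpha$ is bounded away from zero near $\nu_*$. We call an exact frame *nondegenerate* if it is regular and its Hessian is positive definite.

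**Theorem 3.5 (Counting exact frames).**

*(a) Consider the isolated regular exact frames of a sample at which the Hessian has nullity at most one. Their orders are even integers $2\ell_1,2\ell_2,\dots$, and*
$$\sum_j\ell_j\le2^{d+1}-1 .$$
*Unless $\dim\mathcal I=d+2$, the sum is at most $2^d$.*

*(b) For every $d\ge1$, some sample of $\binom{d+2}2$ points has $2^{d+1}-1$ nondegenerate exact frames. For $d\ne2$, the edge midpoints of a regular simplex centered at the anchor form such a sample.*

*(c) For every $d\ge5$, some sample with $\dim\mathcal I=d+1$ has a unique exact frame, which is regular, has nullity one, and has order $2^{d+1}$. Its intercept is zero, and $\|Q\|_{\rm F}h$ can be made arbitrarily small.*

Parts (b) and (c) show that both bounds in (a) are attained.

**Identifiability without stability.** In (c), there are frames at distance of order $s$ from the truth whose zero-intercept fits have bounded curvature and residuals $O(s^{2^d})$. If normal perturbations of size $\sigma$ are allowed, this sample is compatible with two tangents whose distance is of order $\sigma^{1/2^d}$. No procedure can guarantee a smaller error on it as $\sigma\to0$.

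**Generic samples.** These phenomena need special samples once $N$ exceeds the number of parameters, $\binom{d+2}2$. Almost every larger sample from a quadratic graph has a single exact frame (Proposition A.3).

## 4 Worked examples

Both examples are surfaces in $\mathbb R^3$, and the calculations are exact. By Lemma A.1, the exact frames are the directions of the nonzero vectors $b_F$ with $F\in\mathcal I$ and $A_Fb_F=0$.

### 4.1 The twelve-point saddle is identifiable

The singular sample of TAQR lies on $z=(x^2-y^2)/2$. Eight of its points lie on the hyperbola $z=-1$. The other four have $z\ne-1$ and affinely span the plane $x=0$. Hence $\mathcal I$ consists of the quadrics

$$F=\alpha\big(z-(x^2-y^2)/2\big)+\lambda x(z+1).$$

They have $b_F=(\lambda,0,\alpha)$ and $A_Fb_F=(0,0,-\lambda^2)$. The true frame is the only exact frame, and Lemma A.2 gives it order four.

### 4.2 Seven points on the same saddle need not be

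Rotate the saddle to $z=xy$, and take seven or more distinct points of the twisted cubic

$$(x,y,z)=\Big(\frac{y^2}{1+y^2},\ y,\ \frac{y^3}{1+y^2}\Big).$$

They may be arbitrarily close to the anchor. For any $\theta$, put $s=x\cos\theta-z\sin\theta$ and $n=x\sin\theta+z\cos\theta$. Substitution gives

$$n=sy+y^2\sin\theta .$$

Every plane through the $y$-axis is therefore the tangent of an exact fit, with zero intercept and $\|Q\|_{\rm F}^2\le6$.

All these frames are regular. Suppose $\beta s^2+s\,l(y)+p(y)$ vanishes on the sample, where $l$ is affine and $p$ is quadratic. Multiplying by $(1+y^2)^2$ gives a polynomial in $y$ of degree at most six, so the expression vanishes identically on the curve. The function $s=y^2(\cos\theta-y\sin\theta)/(1+y^2)$ has simple poles at $\pm i$. This forces $\beta=0$, then $l=0$, and finally $p=0$.

## 5 Related Work

**Joint polynomial fitting.** Aamari & Levrard (2019) analyze global minimizers on random samples and leave their computation open. TAQR is the closest work. It proves (3), constructs the saddle of Section 4.1, and establishes localized exact recovery when separation dominates curvature. Jiang et al. (2024) find local minima when a rigid motion and a quadratic patch are fitted together. Birdal et al. (2019) study minimal quadric fits from oriented points. We know of no earlier universality theorem, solution count, or hardness result for (1).

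**Critical configurations and universality.** Point sets with ambiguous reconstructions, including twisted cubics, are classical in computer vision (Kileel & Kohn, 2022). The form of Corollary 3.2 follows the universality theorems of Mnëv (1988) for point configurations and Kapovich & Millson (2002) for linkages. Our construction does not use their results.

**Counts and exponents.** The number $2^{d+1}-1$ also counts the eigenvectors of a generic third-order tensor on $\mathbb C^{d+1}$ (Cartwright & Sturmfels, 2013). Abo et al. (2015) use hyperplane arrangements to produce real eigenvectors. The squaring chain behind Theorem 3.5(c) is a standard source of large Łojasiewicz exponents (Kollár, 1999, Example 1). Our task is to realize such systems by real samples with nonsingular designs.

## 6 Discussion and limitations

Nonsingularity of the two designs places no restriction on the isomorphism type of the set of exact frames. Their size relative to curvature does, through $\Lambda$. In particular, our very flat examples have small linear separation, and Theorem 3.4 shows that they must. They are consistent with the recovery bounds of TAQR, whose constants depend on that separation.

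The constructions are worst cases. Corollary 3.3 does not exclude efficient estimators with optimal rates on random samples.

Two gaps remain in Theorem 3.5. When $\dim\mathcal I=d+2$, we do not know whether a frame of nullity one can have order between $2^{d+1}+2$ and $2^{d+2}-2$. Isolated frames of higher nullity are not counted, and for their order we obtain only the bound $3^{d+1}+1$ (Appendix A.5).

**Future work.** It remains to classify the surface samples that admit a curve of exact frames, and to count exact frames in higher codimension.

## REFERENCES

E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47(1):177–204, 2019.

H. Abo, A. Seigal, and B. Sturmfels. Eigenconfigurations of tensors. arXiv:1505.05729, 2015.

Anonymous. Tangent-aligned quadratic regression for tangent space estimation. Submitted to ICLR, 2027.

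T. Birdal, B. Busam, N. Navab, S. Ilic, and P. Sturm. Generic primitive detection in point clouds using novel minimal quadric fits. arXiv:1901.01255, 2019.

D. Cartwright and B. Sturmfels. The number of eigenvalues of a tensor. *Linear Algebra and its Applications*, 438:942–952, 2013.

W. Fulton. *Intersection Theory*. Springer, second edition, 1998.

J. Gwoździewicz. The Łojasiewicz exponent of an analytic function at an isolated zero. *Commentarii Mathematici Helvetici*, 74:364–375, 1999.

H. Jiang, H. Yang, G. Pavlakos, and Q. Huang. CoFie: Learning compact neural surface representations with coordinate fields. arXiv:2406.03417, 2024.

A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2:161–162, 1974.

M. Kapovich and J. Millson. Universality theorems for configuration spaces of planar linkages. *Topology*, 41:1051–1107, 2002.

J. Kileel and K. Kohn. Snapshot of algebraic vision. arXiv:2210.11443, 2022.

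J. Kollár. An effective Łojasiewicz inequality for real polynomials. arXiv:math/9904161, 1999.

N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics*, 1346:527–543, 1988.

T. Schaefer. The complexity of satisfiability problems. *STOC*, pp. 216–226, 1978.

## A THEORETICAL ANALYSIS AND PROOFS

We first eliminate the coefficients, then build the universal sample, and finally count solutions. The symbols $\lesssim$ and $\asymp$ allow constants that depend on the sample.

### A.1 Eliminating the coefficients

Call a quadric $G$ *aligned* with $\nu$ if $b_G=\nu$ and $A_G\nu=0$. These are exactly the residual functions in (1), so $J(\nu)$ is the least value of $\|G\|_N^2$ among them.

**Lemma A.1.**

*(a) A frame $\nu$ is exact if and only if $\nu=b_F$ for some $F\in\mathcal I$ with $A_Fb_F=0$.*

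*(b) It is regular if and only if $\partial_\nu$ is injective on $\mathcal I$. In that case $\dim\mathcal I\le d+2$.*

*(c) For every $F\in\mathcal I$,*
$$\sqrt{J(\nu)}\le h|b_F-\nu|+h^2|A_F\nu|, \tag{4}$$
*and the same bound holds for $J^0$ if $c_F=0$. Conversely, some $F\in\mathcal I$ satisfies $|b_F-\nu|+|A_F\nu|\lesssim\sqrt{J(\nu)}$.*

*Proof.* Part (a) restates the definition. For (b), $\omega(\nu)=0$ means that some nonconstant quadric with $\partial_\nu F=0$ is constant on the sample. Subtracting that constant puts it in $\mathcal I$. The dimension bound holds because $\partial_\nu F=b_F^\top\nu-(A_F\nu)^\top u$ is affine.

For (4), the quadric with coefficients $(\nu,c_F,\Pi A_F\Pi)$ is aligned with $\nu$. Compare it with $F$, using that $A_F-\Pi A_F\Pi=\nu\nu^\top A_F+\Pi A_F\nu\nu^\top$ has operator norm at most $2|A_F\nu|$. For the converse, $\|\cdot\|_N$ is a norm on quadrics modulo $\mathcal I$. The optimal aligned $G$ therefore satisfies $\|G-F\|\lesssim\sqrt{J(\nu)}$ for some $F\in\mathcal I$. □

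### A.2 Proof of Theorem 3.1

**The quadrics.** Use coordinates $u=(x,y,y',v,w)$. Here $x,v,w\in\mathbb R^{k+1}$ are indexed from zero, $y\in\mathbb R^k$, and $y'\in\mathbb R^r$. Define

$$p_0=x_0-\kappa\sum_{j=1}^kx_jy_j-\sum_ay'_a(B_ax)_0,\qquad F_0=p_0-\tfrac\kappa2(v_0^2-w_0^2),$$

and, for $1\le j\le k$,

$$p_j=x_j+\kappa x_0y_j-\sum_ay'_a(B_ax)_j,\qquad F_j=p_j-\tfrac12(v_j^2-w_j^2).$$

The variables $y'$ encode $f$, the variables $y$ make the frames regular, and $v,w$ let us solve $F_j=0$ explicitly.

For $\lambda=(\lambda_0,\lambda')\in\mathbb R^{k+1}$, put $F_\lambda=\sum_j\lambda_jF_j$, with matrix $A_\lambda$. Its linear part is $(\lambda,0)$ and its constant term is zero. Since $\kappa\sqrt{k+1}\le1$,

$$\|F_\lambda\|\le C|\lambda|,\qquad\|A_\lambda\|_{\rm op}\le C(\kappa|\lambda|+|\lambda'|). \tag{5}$$

For any vector $\nu$,

$$\partial_\nu F_\lambda=\lambda^\top\nu_x+\kappa\sum_{j=1}^k(\lambda_j\nu_0-\lambda_0\nu_j)y_j-\sum_a(\lambda^\top B_a\nu_x)y'_a+l(x,v,w), \tag{6}$$

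where $l$ is a linear form that vanishes if $\nu_\perp=0$. In particular, $|A_\lambda(\lambda,0)|=|f(\lambda)|$.

**The sample.** Put $\zeta=\varepsilon\sqrt d=\kappa d$, so that $\kappa\zeta=\varepsilon^2$. Let the entries of

$$\xi=(x_0/\zeta,x_1,\dots,x_k,y,y')$$

be four-wise independent and uniform on $\{\pm\frac12,\pm1\}$. Then $|x|^2\le2d$ and $|\sum_ay'_aB_ax|\le\kappa$. The numbers $\theta_0=p_0/\zeta$ and $\theta_j=p_j$, $j\ge1$, consequently lie in $[-3,3]$.

With $L_0=\sqrt d$ and $L_j=1$ for $j\ge1$, set

$$v_j=\pm L_j\sqrt{\rho_j+\theta_j},\qquad w_j=\pm L_j\sqrt{\rho_j-\theta_j},\qquad\rho_j\in\{4,6\}.$$

For each $j$, the triple formed by $\rho_j$ and the two signs is uniform on its eight values. The triples are four-wise independent, and their collection is independent of $\xi$. Every outcome satisfies $F_j=0$, $|v_j|,|w_j|\ge1$, and $|u|^2\le Cd$.

Each four-wise independent family can be realized on $Cd^4$ equally likely outcomes. Evaluate a uniform polynomial of degree at most three at distinct elements of a field of characteristic two and size at most $Cd$, and keep two or three bits of each value (Joffe, 1974). The sample lists all pairs of outcomes.

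**A variance bound.** Every quadric decomposes uniquely as $G=G^\circ+F_\lambda$, where $v_j^2$ and $w_j^2$ have equal coefficients in $G^\circ$ for each $j$. Let $[G^\circ]$ be the Euclidean norm of the nonconstant coefficients of $G^\circ$ in the variables $(\xi,v,w)$. We claim that

$$\operatorname{sd}(G)\ge C^{-1}[G^\circ]\ge C^{-1}\varepsilon^2\|G^\circ\|. \tag{7}$$

On the sample, $G=G^\circ$. Group the terms of $G^\circ$ by the set of signs on which they depend. Different groups are orthogonal conditionally on $\xi$. There are three kinds.

- The group with no sign is $q(\xi)+\sum_j\gamma_j(v_j^2+w_j^2)=q(\xi)+2\sum_j\gamma_jL_j^2\rho_j$. The nonconstant monomials of $q$ and the $\rho_j$ are pairwise uncorrelated, with variances at least $9/64$.
- A group with one sign is $l(\xi)v_j$ or $l(\xi)w_j$, with $l$ affine. It has mean zero and mean square at least $\mathbb E\,l(\xi)^2$.
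- A group with two signs is a multiple of one monomial, which has mean zero and absolute value at least one.

Summing the variances proves the first inequality. The second follows from $\zeta\ge\varepsilon$.

**Part (a).** The upper bound follows from (4) and (5), with $F=F_{\nu_x}$. For the lower bound, let $G=G^\circ+F_\lambda$ be aligned with $\nu$. Then $b_{G^\circ}=(\nu_x-\lambda,\nu_\perp)$ and $A_\lambda\nu=-A_{G^\circ}\nu$. Moreover,

$$A_{\nu_x}(\nu_x,0)=A_\lambda\nu+A_{\nu_x-\lambda}\nu-A_{\nu_x}(0,\nu_\perp).$$

By (5), $\sqrt{E(\nu)}\le C\|G^\circ\|$. Now apply (7).

**Part (b).** Let $\partial_\nu G=0$, so that $\partial_\nu F_\lambda=-\partial_\nu G^\circ$. Expanding the squares shows that

$$(\lambda^\top\nu_x)^2+\sum_{j\ge1}(\lambda_j\nu_0-\lambda_0\nu_j)^2\ge\nu_0^2|\lambda|^2 .$$

Hence (6) gives $\kappa|\nu_0||\lambda|\le\|G^\circ\|$. By (5), $\kappa|\nu_0|\,\|G\|\le C\|G^\circ\|$, and (7) proves the general bound.

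If $\nu=e_0$, then $G$ does not involve $x_0$. The coefficients of $\xi_0$ and $\xi_0y_j$ in $G^\circ$ are then $-\zeta\lambda_0$ and $-\varepsilon^2\lambda_j$, so $\varepsilon^2|\lambda|\le[G^\circ]$. Setting $x_0=0$ in $G=G^\circ+F_\lambda$ gives

$$\|G\|\le C[G^\circ]+C|\lambda|\le C\varepsilon^{-2}\operatorname{sd}(G).$$

**Parts (c) and (d).** At an exact frame, $F_{\nu_x}$ is aligned, and (5) gives (c). The second-moment matrix of the sample is diagonal. Its $x_0$ entry is $5\zeta^2/8$, and all other diagonal entries are at least $5/8$. This gives (d), where $\zeta\le1/2$. □

### A.3 Varieties and hardness

*Proof of Corollary 3.2.* We may assume that $V\subset\mathbb{RP}^n$ is defined by forms in $t$ of a common even degree $2l$: square its equations and multiply them by powers of $|t|^2$. The Veronese map of degree $2l$ identifies $V$ with a linear section of the Veronese variety. This section is cut out by quadratic forms, namely the Veronese relations and squares of linear forms.

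As coordinates, choose a basis of the forms of degree $2l$ that begins with $M|t|^{2l}$. For large $M$, the image lies within $\min\{\kappa,1/2\}$ of $e_0$. Apply Theorem 3.1 with a sufficiently small flatness parameter. □

*Proof of Corollary 3.3.* We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). It asks for $t\in\{0,1\}^k$ with $t_i+t_j+t_l=1$ for each listed triple. Repeating triples makes $d$ as large as needed. Take $\varepsilon=1/(2\sqrt d)$, $\delta=\kappa/k$, and the forms

$$\lambda_j(\lambda_j-\delta\lambda_0)\quad(1\le j\le k),\qquad \lambda_0(\lambda_i+\lambda_j+\lambda_l-\delta\lambda_0)\quad\text{for each triple}.$$

The rescaling in Theorem 3.1 costs only a polynomial factor.

A solution $t$ gives the zero $(1,\delta t)$, whose frame is within $\kappa$ of $e_0$. By Theorem 3.1(b)–(d) and (2), its exact fit satisfies the inequality constraints of both problems, for suitable $K$ and $\tau$, with inverse-polynomial slack.

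Now suppose there is no solution. Let $|\lambda|=1$, and let $\beta$ be the largest absolute value of the unscaled forms at $\lambda$. If $|\lambda_0|\le1/2$, the first $k$ forms sum to at least $1/2$, so $\beta\ge1/(2k)$. Otherwise put $t=\lambda'/(\delta\lambda_0)$. Each $t_j$ is within $8\beta/\delta^2$ of $\{0,1\}$, and each triple sum is within $4\beta/\delta^2$ of one. Rounding would give a solution unless $\beta\ge\delta^2/28$. Thus $E$, and hence $J$, is at least inverse polynomial at every frame.

Finally, round the sample to a sufficiently fine inverse-polynomial precision. Under either curvature bound, residuals and Gram matrices change by at most a polynomial times that precision. The eigengap gives the same bound for $\Pi_0$. Both the feasibility in the first case and the gap between the two cases survive. □

### A.4 Proof of Theorem 3.4

Write (3) as $2\|TH+RH\|_N^2$, where $TH=(I-\mathsf P_\Phi)Ht$. By the definition of $S_{\rm lin}$, we have $\|TH\|_N\ge h\sqrt\mu\,\|H\|_{\rm F}$.

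At a single point, the map $H\mapsto Dg\,H^\top(g-a_0)$ has Hilbert–Schmidt norm $\|Dg\|_{\rm F}|g-a_0|$. Since $\|Dg\|_{\rm F}\le K_2h$ and $|g|\le K_2h^2/2$, it follows that $\|R\|_{\rm HS}^2\le h^2\mu\Lambda$. Every $j$-dimensional subspace therefore contains a unit $H$ with $\|RH\|_N^2\le h^2\mu\Lambda/j$. The triangle inequality and the Courant–Fischer formula give the eigenvalue bound.

For the converse, apply Theorem 3.1 with $r=0$, so that $d=4k+2$. The exact frames form $\mathbb{RP}^k$. At $e_0$ we have $K_2\le C\kappa$, and (2) allows $\mu=C^{-1}\varepsilon^4/h^2$. Hence $\Lambda\le C\kappa^4h^6/\varepsilon^4\le Cd\le Ck$. □

### A.5 Proof of Theorem 3.5(a)

Put $\Psi(F)=A_Fb_F$ and $\mathcal S=\{F\in\mathcal I:|b_F|=1\}$. The $d+1$ components of $\Psi$ are quadratic forms on $\mathcal I$. Let $Z$ be the scheme they define in $\mathbb P(\mathcal I\otimes\mathbb C)$.

**Lemma A.2.** *Let $\nu_*$ be a regular exact frame, with aligned quadric $F_*\in\mathcal I$. The map $F\mapsto b_F$ identifies the kernel of $D(\Psi|_{\mathcal S})$ at $F_*$ with the kernel of the Hessian of $J$. If $\nu_*$ is isolated and this kernel has dimension at most one, then $[F_*]$ is an isolated point of $Z$, and the order of $\nu_*$ is twice its length.*

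*Proof.* The map $\partial_\nu$ is uniformly injective on $\mathcal I$ for $\nu$ near $\nu_*$. Therefore

$$\|F-F_*\|\lesssim|\nu-\nu_*|+|b_F-\nu|+|A_F\nu|\qquad(F\in\mathcal I).$$

Also $J(\nu)\lesssim|\nu-\nu_*|^2$ by (4). Together with Lemma A.1(c), these give two facts.

(i) If $F\in\mathcal S$ is near $F_*$, then $J(b_F)\lesssim|\Psi(F)|^2$ and $\|F-F_*\|\lesssim|b_F-\nu_*|+|\Psi(F)|$.

(ii) If $\nu$ is near $\nu_*$, some $F\in\mathcal S$ satisfies $\|F-F_*\|\lesssim|\nu-\nu_*|$ and $|b_F-\nu|+|\Psi(F)|\lesssim\sqrt{J(\nu)}$.

For (ii), divide the quadric from Lemma A.1(c) by $|b_F|$.

Apply (i) along a curve whose velocity is a nonzero kernel vector $\dot F$. It shows that $b_{\dot F}$ is a nonzero null vector of the Hessian. Conversely, along a curve of frames whose velocity $H$ is a null vector, $J=o(s^2)$. The quadrics given by (ii) have bounded difference quotients. Any limit point of these is a kernel vector with linear part $H$.

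If $\dim\mathcal I=1$, the length is one and (ii) gives order two. Otherwise, the rank assumption provides analytic coordinates $(y,s)$ on $\mathcal S$ centered at $F_*$, where $y$ consists of components of $\Psi$ and $s$ is a scalar. If $\Psi(0,s)$ vanished identically, (i) would give a curve of exact frames. So it vanishes to a finite order $\ell$.

The components of $\Psi$ then generate the ideal $(y,s^\ell)$. Hence $[F_*]$ is isolated in $Z$ with length $\ell$, and $|\Psi|\asymp|y|+|s|^\ell$. Fact (ii) gives $|\nu-\nu_*|\lesssim J(\nu)^{1/(2\ell)}$. For $\ell\ge2$, fact (i) along $y=0$ shows that this exponent is attained. For $\ell=1$, use $J(\nu)\lesssim|\nu-\nu_*|^2$. □

We use the refined Bézout theorem in the following form (Fulton, 1998, Theorem 12.3 and Proposition 7.1). For $n$ quadratic forms on $\mathbb{CP}^n$, the total length of the isolated common zeros, plus the number of positive-dimensional irreducible components, is at most $2^n$.

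Take finitely many of the frames in the theorem. By Lemma A.2, they give distinct isolated points of $Z$ with lengths $\ell_j$. Let $e=\dim\mathcal I$, which is at most $d+2$.

If $e\le d+1$, replace $\Psi$ by $e-1$ generic linear combinations of its components. The chosen points stay isolated and their lengths do not decrease. Thus $\sum_j\ell_j\le2^{e-1}\le2^d$.

If $e=d+2$, apply Bézout's theorem to $\Psi$ itself. By dimension, some nonzero $F\in\mathcal I$ has $b_F=0$. It lies in $Z$ and is none of the chosen points. It is either a further isolated point or belongs to a positive-dimensional component. Thus $\sum_j\ell_j\le2^{d+1}-1$. □

*Remark (Higher nullity).* A real polynomial of degree $\delta$ in $n$ variables with an isolated zero at the origin is bounded below near it, in absolute value, by a positive multiple of $|x|^{(\delta-1)^n+1}$ (Gwoździewicz, 1999). Apply this to $|\Psi|^2$ on the affine chart $b_F^\top\nu_*=1$, and use (ii). Every isolated regular exact frame has order at most $3^{d+1}+1$.

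### A.6 Proof of Theorem 3.5(b)

**The case $d\ne2$.** Put $n=d+2$ and $\gamma=1-4/n\ne0$. Identify $\mathbb R^{d+1}$ with $\mathbf 1^\perp\subset\mathbb R^n$, and let $\pi$ be the orthogonal projection onto it. The sample consists of the points $u=x-\frac2n\mathbf 1$ with $x=e_i+e_j$, $i<j$.

The products $x_ix_j$ interpolate every function on the sample, so $\dim\mathcal I=\binom{n+1}2-\binom n2=n$. Therefore $\mathcal I$ consists of the quadrics $F_\lambda=\sum_j\lambda_jx_j(1-x_j)$, which are distinct because $n\ge3$. They satisfy

$$b_\lambda=\gamma\,\pi\lambda,\qquad A_\lambda\nu=2\pi\big((\lambda_j\nu_j)_j\big).$$

For a nonempty proper subset $S\subset\{1,\dots,n\}$, let $\nu$ be the unit vector along $\pi\mathbf 1_S$. Its entries are nonzero. Set $\lambda_j=1/(n\gamma\nu_j)$. Then $A_\lambda\nu=0$, $\lambda\in\operatorname{span}(\mathbf 1,\nu)$, and $b_\lambda^\top\nu=1$. Hence $b_\lambda=\nu$, and $\nu$ is exact. Up to sign, there are $2^{n-1}-1=2^{d+1}-1$ such frames.

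If $\partial_\nu F_{\tilde\lambda}=0$, then $\tilde\lambda_j\nu_j$ is constant in $j$, so $\tilde\lambda$ is a multiple of $\lambda$. The condition $b_{\tilde\lambda}^\top\nu=0$ makes that multiple zero. Thus $\nu$ is regular.

By Lemma A.2, a null vector of the Hessian has the form $H=b_{\dot\lambda}\perp\nu$, where $\dot\lambda_j\nu_j+\lambda_jH_j$ equals a constant $\rho$. Multiply by $\gamma H_j/\nu_j$ and sum to obtain

$$|H|^2+\frac1n\sum_j\frac{H_j^2}{\nu_j^2}=\gamma\rho\sum_j\frac{H_j}{\nu_j}=0 .$$

The last sum vanishes because $(1/\nu_j)_j\in\operatorname{span}(\mathbf 1,\nu)$. Hence $H=0$.

**The case $d=2$.** Write $w=x+iy$. Take the six points with $z\in\{0,1\}$ and $w^3=(1+z)^3$. The functions $1,x,y,z,zx,zy$ interpolate on them. So $\mathcal I$ is four-dimensional and consists of

$$F=\operatorname{Re}\big[\bar a\big(w^2-(1+z)\bar w\big)\big]+p(|w|^2-3z-1)+q(z^2-z),$$

with $a\in\mathbb C$ and $p,q\in\mathbb R$. Here $-b_F=(\bar a,t)$, where $t=3p+q$. The equation $\Psi=0$ reads

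$$2\bar a^2=(p+q)a,\qquad2a^2=(p+q)\bar a,\qquad a\bar a=2qt .$$

To find all complex solutions, treat $a$ and $\bar a$ as independent. If either vanishes, both do, and then $q=0$ or $t=0$. Otherwise normalize $p+q=2$. This gives $a^3=1$, $\bar a=a^{-1}$ and $t=3\pm2\sqrt2$.

There are exactly eight solutions, all real, so each has length one by Bézout's theorem. One has $b_F=0$, and the other seven give distinct frames.

By symmetry, regularity needs checking only along $(0,0,1)$ and $(1,0,t)$. Along the first, the four basis quadrics have derivatives $-x$, $y$, $-3$ and $2z-1$, which are independent. Along the second, the derivatives are

$$(2-t)x-z-1,\qquad(2+t)y,\qquad2x-3t,\qquad t(2z-1).$$

Their determinant is $\pm6t(t+2)(t-1)^2\ne0$. Lemma A.2 now shows that all seven frames are nondegenerate. □

### A.7 Proof of Theorem 3.5(c)

Write $u=(x,z)\in\mathbb R^d\times\mathbb R$. With the convention $\lambda_0=\lambda_{d+1}=0$, define

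$$g(x)=x_d^2-\sum_{j<d}x_jx_{j+1},\qquad(M\lambda)_j=\lambda_{j-1}-\lambda_{j+1}-2\delta_{jd}\lambda_d .$$

Then $\lambda^\top M\lambda=-2\lambda_d^2$. If $M\lambda=0$, it follows that $\lambda_d=0$, and the recursion $\lambda_{j-1}=\lambda_{j+1}$ gives $\lambda=0$. So $M$ is invertible. For small $\eta>0$, put

$$F_{\alpha,\lambda}=\alpha\big(z-\eta g(x)\big)+\sum_j\lambda_j(x_j-x_j^2)-\eta z\,x^\top M\lambda .$$

These quadrics all vanish where $z=\eta g(x)$ and $x_j-x_j^2=\eta^2g(x)(M^\top x)_j$ for every $j$. By the implicit function theorem, there is one such point near each nonzero vertex of $\{0,1\}^d$. These $2^d-1$ points form the sample. Its graph $z=\eta g(x)$ has $\|Q\|_{\rm F}h\to0$ as $\eta\to0$.

**There are no other vanishing quadrics.** After $z$ is divided by $\eta$, the sample converges to the graph of $g$ over the nonzero vertices. Rank is lower semicontinuous, so it suffices to show $\dim\mathcal I\le d+1$ for this limit.

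Modulo $z-g$ and the $x_j-x_j^2$, a quadric has the form $\beta z^2+z\,l^\top x+p(x)$ with $p$ multilinear. Suppose it vanishes on the limit sample. Substitute $z=g(x)$ and reduce by $x_j^2=x_j$. The result is multilinear and vanishes at all nonzero vertices, so it is a multiple of $\prod_j(1-x_j)$. Its degree is at most $4<d$, so it is zero.

The coefficient of $x_1x_2x_3x_4$ gives $\beta=0$. The coefficients of $x_1x_2x_j$ for $j\ge4$, and of $x_jx_{d-1}x_d$ for $j\le2$, then give $l_j=0$ for $j\ne3$. The coefficient of $x_1x_2x_3$ gives $l_3=0$, and finally $p=0$. Hence $\mathcal I=\{F_{\alpha,\lambda}\}$ for small $\eta$.

**The exact frames.** The vertical frame is regular, because $\partial_zF_{\alpha,\lambda}=\alpha-\eta x^\top M\lambda$. We have $b_F=(\lambda,\alpha)$ and $\nabla g(\lambda)+M\lambda=-2(\lambda_{j+1})_j$. Therefore

$$\Psi(F_{\alpha,\lambda})=2\big(\lambda_1^2-\eta\alpha\lambda_2,\ \dots,\ \lambda_{d-1}^2-\eta\alpha\lambda_d,\ \lambda_d^2,\ -\eta\lambda_d^2\big).$$

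This vanishes only when $\lambda=0$, so the vertical frame is the only exact frame. In the chart $\alpha=1$, the differential has a one-dimensional kernel, and the local ring of $Z$ is $\mathbb C[\lambda_1]/(\lambda_1^{2^d})$. Lemma A.2 gives order $2^{d+1}$. Along $\lambda_j=\eta s^{2^{j-1}}$, the fits constructed for (4) have zero intercept and residuals $O(s^{2^d})$, as stated in Section 3.4. □

### A.8 Generic samples

**Proposition A.3.** *Fix $Q$ and $a_0$, and let $N>\binom{d+2}2$. For Lebesgue-almost every $(t_1,\dots,t_N)$, the sample $u_i=(t_i,\frac12t_i^\top Qt_i-a_0)$ has a single exact frame.*

*Proof.* An aligned quadric is monic of degree one in its normal coordinate, and is therefore irreducible. If it vanishes on the whole true graph, it is divisible by the true residual, hence proportional to it, and the two frames agree.

A quadric aligned with any other frame thus meets the true graph in dimension at most $d-1$. Aligned quadrics form a semialgebraic family of dimension $\binom{d+2}2$. The samples with a second exact frame consequently form a semialgebraic set of dimension at most $\binom{d+2}2+N(d-1)<Nd$. □
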